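\documentclass[format=sigconf,nonacm]{acmart}

\usepackage{amsmath}
\usepackage{xspace}

\newcommand{\Dfn}[1]{\textbf{\emph{#1}}}
\newcommand{\NP}{\ensuremath{\mathsf{NP}}\xspace}
\newcommand{\PiTwo}{\ensuremath{\Pi_2^p}\xspace}
\newcommand{\SigmaTwo}{\ensuremath{\Sigma_2^p}\xspace}
\newcommand{\SigmaThree}{\ensuremath{\Sigma_3^p}\xspace}
\newcommand{\SRCP}{\ensuremath{\mathit{SRCP}}\xspace}
\newcommand{\ORCP}{\ensuremath{\mathit{ORCP}}\xspace}

\begin{document}

\title{Short Proofs in Workflow Resiliency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subtitle{Literals as Users, Clauses as Steps, and One Extra Step}

\begin{abstract}
  A workflow is statically resilient if it can be staffed, within its
  security constraints, whichever $t$ users are absent. Fong proved
  that deciding this property is \PiTwo-complete when $t$ is part of
  the input, even if each constraint is a binary relation between the
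  users of two steps. His proof relies on the \PiTwo-completeness of
  Dynamic Hamiltonian Circuit.

  We give a short proof of the same theorem directly from quantified
  Boolean formulas. The users are the literals, the steps are the
  clauses, and one extra step accounts for the universal quantifier.
  With one more user and an ordering of the steps, the construction
  also yields Fong's theorem that one-shot resiliency is
  \SigmaThree-complete. Finally, a separate reduction shows that static
  resiliency stays \PiTwo-complete when each step has its own list of
  authorized users and all constraints are separation-of-duty
  constraints.
\end{abstract}

\maketitle

\section{Introduction}

An access control policy has to let legitimate work be done. This paper
concerns the cost of checking that it still does so when some of the
staff are absent.

In a workflow authorization model, a business process is divided into
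steps. The policy says who may perform each step, and it constrains the
combinations of users who perform different steps. For example, whoever
orders a piece of equipment may be barred from signing for its
delivery. The \Dfn{workflow satisfiability problem} asks whether all
the steps can be staffed without violating the policy.

Wang and Li \cite{WangLi} strengthened this question by letting an
adversary remove up to $t$ users. In \Dfn{static resiliency}, the
removal takes place before the workflow starts. They showed that the
resulting problem is \NP-hard and belongs to \PiTwo. Fong
\cite[Theorem~3.1]{Fong} closed the gap by proving \PiTwo-hardness. He
also introduced \Dfn{one-shot resiliency}, in which the adversary
chooses the moment of the removal, and proved it \SigmaThree-complete
\cite[Theorem~4.3]{Fong}.

The difficulty in these lower bounds is that a universal quantifier
ranges over truth assignments, whereas the adversary may remove any $t$
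users. For static resiliency, Fong starts from Dynamic Hamiltonian
Circuit, a problem that already has a deleting adversary, and imports
its hardness from Ko and Lin \cite{KoLin}. He then encodes Hamiltonian
cycles as plans, making $t+1$ copies of each user who must survive. For
one-shot resiliency he imports a second hardness result, on succinctly
represented graphs, and simulates a Boolean circuit.

These intermediate problems can be dispensed with, and so can the
copies. Let the users be the literals of a formula with universal
variables $x_1,\ldots,x_n$, and let $t=n$. If the adversary removes a
literal from every pair $\{x_i,\neg x_i\}$, then it has spent its whole
budget on choosing a truth assignment. Otherwise some pair survives,
and we arrange that \emph{these two users can run the entire workflow
by themselves}. The counting argument has been used before, notably by
Goerigk, Lendl and Wulf \cite{GLW}. What we add is that a single
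workflow step implements it, and that the same step makes it
unnecessary to protect any user from removal. A fuller comparison is
given in \S\ref{sec-related}.

Our contributions are the following. The budget $t$ is part of the
input throughout.
\begin{enumerate}
\item In \S\ref{sec-static}, we give a short proof that static
  resiliency is \PiTwo-complete. Like Fong's, it uses only type-1
  entailment constraints, that is, binary relations between the users
  of two steps.
\item In \S\ref{sec-oneshot}, we reuse the construction to prove that
  one-shot resiliency is \SigmaThree-complete. Type-1 constraints again
  suffice, whereas the reduction in \cite{Fong} has constraints on
  three steps.
\item In \S\ref{sec-sod}, we show that static resiliency remains
  \PiTwo-complete with only separation-of-duty constraints, the step
  authorizations being arbitrary. This supplement is not needed for the
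  first two results.
\end{enumerate}
The only external result we use is the classical completeness of
quantified Boolean formulas (Theorem~\ref{thm-qbf}).

\section{Background: Workflows and Quantified Formulas}

This section fixes terminology. The workflow definitions are those of
\cite{WangLi,Fong}.

\subsection{Workflow Satisfiability and Resiliency}

\begin{definition}
  A \Dfn{workflow authorization policy} $W=(S,\preceq,U,A,C)$ consists
  of a finite nonempty set $S$ of \Dfn{steps} with a partial order
  $\preceq$, a finite set $U$ of \Dfn{users}, an authorization relation
  $A\subseteq S\times U$, and a set $C$ of \Dfn{constraints}. A
  constraint is a pair $(T,\Theta)$, where $T\subseteq S$ and $\Theta$
  is a set of functions from $T$ to $U$.
\end{definition}

\begin{definition}
  A \Dfn{partial plan} is a function $\theta$ from a downward closed
  subset of $S$ to $U$. It is a \Dfn{plan} if its domain is $S$. It is
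  \Dfn{valid} if $(s,\theta(s))\in A$ for each $s$ in its domain, and
  $\theta|_T\in\Theta$ for each constraint $(T,\Theta)$ with $T$ inside
  its domain. It \Dfn{avoids} a set $\Delta$ of users if it takes no
  value in $\Delta$.
\end{definition}

For steps $s,s'$ and a relation $\rho\subseteq U\times U$, the
\Dfn{type-1 entailment constraint} $\mathsf{ent}(\rho,s,s')$ requires
$(\theta(s),\theta(s'))\in\rho$. Thus any condition on the users of two
steps is a type-1 constraint, and it can be written as a table of at
most $|U|^2$ pairs. The \Dfn{separation-of-duty constraint}
$\mathsf{sod}(s,s')$ is the special case $\theta(s)\neq\theta(s')$.
Sets and relations are listed explicitly in the input, so validity can
be checked in polynomial time.

\begin{definition}[Static Resiliency \cite{WangLi}]
  A policy $W$ is \Dfn{statically resilient} for a budget $t\geq0$ if
  every set of at most $t$ users is avoided by some valid plan. The set
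  of such pairs $(W,t)$ is denoted by \SRCP.
\end{definition}

\subsection{Quantified Boolean Formulas}

A \Dfn{literal} is a variable $v$ or its complement $\neg v$, with
$\neg\neg v=v$. A \Dfn{clause} is a set of literals, and a \Dfn{CNF
formula} is a set of clauses. A \Dfn{model} of a CNF formula is a truth
assignment under which every clause has a true literal.

\begin{theorem}[Stockmeyer \cite{Stockmeyer}, Wrathall \cite{Wrathall}]
  \label{thm-qbf}
  For CNF formulas $\varphi$, and under polynomial-time many-one
  reductions, deciding the truth of
  $\forall\vec x\,\exists\vec y\;\varphi$ is \PiTwo-complete, and
  deciding the truth of
  $\exists\vec z\,\forall\vec x\,\exists\vec y\;\varphi$ is
  \SigmaThree-complete.
\end{theorem}

By adding unused variables, we may assume that each quantifier block
has at least two variables. We write $\vec x=x_1,\ldots,x_n$ and
\[
  X=\{x_1,\neg x_1,\ldots,x_n,\neg x_n\}.
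\]
For a truth assignment $\alpha$ to $\vec x$, let $F_\alpha$ be the set
of the $n$ literals in $X$ that $\alpha$ makes false.

\section{Static Resiliency with One Extra Step}
\label{sec-static}

We now prove the main theorem.

\begin{theorem}[Fong \cite{Fong}] \label{thm-static}
  \SRCP is \PiTwo-complete. It is \PiTwo-hard even when the steps are
  unordered and all constraints are type-1 entailment constraints.
\end{theorem}

\begin{proof}
  Membership, first noted in \cite{WangLi}, can be read off the
  definition: for all small sets of users, there exists a plan that
  passes a polynomial-time test.

  For hardness, take a formula $\forall\vec x\,\exists\vec y\;\varphi$.
  Set $t=n$, and build a policy $W_\varphi$ in polynomial time as
  follows.
  \begin{enumerate}
  \item The users are all the literals over $\vec x$ and $\vec y$.
  \item The steps are the clauses of $\varphi$ and one extra step $e$.
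    They are unordered.
  \item Every user is authorized for every clause. The users authorized
    for $e$ are those in $X$.
  \item There is a type-1 constraint for each two distinct clauses
    $c,d$, and one for each clause $c$:
    \begin{gather}
      \theta(c)\neq\neg\theta(d), \label{eq-consistent}\\
      \theta(c)\in c \quad\text{or}\quad \theta(e)=\neg\theta(c).
      \label{eq-clause}
    \end{gather}
  \end{enumerate}

  Let $\Delta$ be a set of at most $n$ users. If $\Delta$ meets each of
  the $n$ disjoint pairs $\{x_i,\neg x_i\}$, then it contains one
  literal from each pair and nothing else. So there are two cases.

  \medskip\noindent
  \textbf{Case 1:} \emph{$\Delta$ is disjoint from some pair
    $\{x_i,\neg x_i\}$.}
  Assign $x_i$ to $e$ and $\neg x_i$ to every clause. This plan is
  valid and avoids $\Delta$.

  \medskip\noindent
  \textbf{Case 2:} \emph{$\Delta=F_\alpha$ for some $\alpha$.}
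  We claim that some valid plan avoids $F_\alpha$ if and only if
  $\alpha$ extends to a model of $\varphi$.

  Given such a model, assign to each clause one of its true literals,
  and to $e$ any true literal in $X$. True literals are not
  complementary to each other and do not lie in $F_\alpha$. Hence this
  plan is valid and avoids $F_\alpha$.

  Conversely, let $\theta$ be a valid plan avoiding $F_\alpha$. Since
  $\theta(e)\in X\setminus F_\alpha$, the literal $\neg\theta(e)$ lies
  in $F_\alpha$, and so it is assigned to no clause. By
  \eqref{eq-clause}, $\theta(c)\in c$ for every clause $c$. The
  literals $\theta(c)$ do not contradict one another, by
  \eqref{eq-consistent}, and they do not contradict $\alpha$, as they
  lie outside $F_\alpha$. Some extension of $\alpha$ therefore makes
  all of them true, and that extension is a model of $\varphi$.

  \medskip\noindent
  By the two cases, $(W_\varphi,n)\in\SRCP$ if and only if every
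  $\alpha$ extends to a model of $\varphi$.
\end{proof}

The adversary is free to remove a literal over $\vec y$, to remove both
$x_i$ and $\neg x_i$, or to leave part of its budget unspent. Each of
these choices falls under Case~1, which is why the construction needs
no further gadget.

\section{One-shot Resiliency with One Extra User}
\label{sec-oneshot}

This section adapts $W_\varphi$ to an adversary who may wait before
removing users.

\subsection{Problem Definition}

\begin{definition}[One-shot Resiliency \cite{Fong}]
  The \Dfn{one-shot game} on $(W,t)$ starts from the empty partial plan
  and is played in rounds. At the start of at most one round, Player~2
  may \Dfn{strike} by naming a set $\Delta$ of at most $t$ users. From
  then on these users cannot be assigned, but earlier assignments
  stand. In each round, Player~1 must extend the current partial plan
  by one step to a valid partial plan, and loses if it fails to do so.
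  Player~1 wins on completing a plan. The set of pairs $(W,t)$ for
  which Player~1 has a winning strategy is denoted by \ORCP.
\end{definition}

\begin{theorem} \label{thm-oneshot}
  \ORCP is \SigmaThree-complete. It is \SigmaThree-hard even when the
  steps are totally ordered and all constraints are type-1 entailment
  constraints.
\end{theorem}

The first sentence is Theorem~4.3 of \cite{Fong}. The proof occupies
the next two subsections. Both use the fact that the restriction of a
valid plan to a downward closed set is valid. After a strike, Player~1
can thus win exactly when its partial plan can be completed to a valid
plan without further use of $\Delta$.

\subsection{Membership in \SigmaThree}

The following characterization is essentially Lemma~4.4 of
\cite{Fong}. We prove it by watching Player~1 play against an opponent
who never strikes.

\begin{lemma} \label{lem-oneshot}
  $(W,t)\in\ORCP$ if and only if there exist a valid plan $\theta$ and
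  a listing $s_1,\ldots,s_N$ of $S$ compatible with $\preceq$ such that
  the following holds. For all $0\leq i<N$ and all sets $\Delta$ of at
  most $t$ users, there exists a valid plan that agrees with $\theta$
  on $s_1,\ldots,s_i$ and assigns no user in $\Delta$ to
  $s_{i+1},\ldots,s_N$.
\end{lemma}

\begin{proof}
  Fix a winning strategy, and let $\theta$ and the listing record its
  moves when Player~2 never strikes. If Player~2 instead strikes with
  $\Delta$ in round $i+1$, the strategy makes the same first $i$ moves
  and goes on to win. It thereby produces the required plan.

  Conversely, Player~1 follows $\theta$ in the listed order. After a
  strike with $\Delta$ in round $i+1$, it switches to the plan provided
  for $i$ and $\Delta$.
\end{proof}

The condition in the lemma has the form $\exists\forall\exists$, with
objects of polynomial size and a polynomial-time test. Hence
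$\ORCP\in\SigmaThree$.

\subsection{\SigmaThree-hardness}

Take a formula
$\Psi=\exists\vec z\,\forall\vec x\,\exists\vec y\;\varphi$, where
$\vec z=z_1,\ldots,z_k$. We may assume that $\varphi$ contains the
clauses $c_j=\{z_j,\neg z_j\}$ for $1\leq j\leq k$, as they are always
true. Build $W_\varphi$ as in \S\ref{sec-static}, treating $\vec z$ in
the same way as $\vec y$. Set $t=n+1$, and make three changes to obtain
a policy $W'$.
\begin{enumerate}
\item Order the steps totally: first $c_1,\ldots,c_k$, then $e$, then
  the other clauses.
\item Add a user $\star$, who is authorized for $e$ only.
\item Weaken \eqref{eq-clause} to
  \begin{equation} \label{eq-star}
    \theta(c)\in c \quad\text{or}\quad
    \theta(e)\in\{\neg\theta(c),\star\}.
  \end{equation}
\end{enumerate}
A plan avoiding $\star$ is valid for $W'$ exactly when it is valid for
$W_\varphi$. The new user sets a deadline for Player~2, who has to
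remove $\star$ before $e$ is performed. We show that $\Psi$ is true if
and only if $(W',n+1)\in\ORCP$.

\paragraph{From a true formula to a winning strategy.}
Let $\zeta$ be an assignment to $\vec z$ that witnesses $\Psi$. Until a
strike occurs, Player~1 assigns to each $c_j$ its literal that is true
under $\zeta$, then $\star$ to $e$, and then $x_1$ to every other
clause. If no strike occurs, this gives a valid plan. Suppose that
Player~2 strikes with $\Delta$.

Assume first that $e$ has already been assigned, or that
$\star\notin\Delta$. One of the $n+2$ literals
$x_1,\ldots,x_n,y_1,y_2$ lies outside $\Delta$. Player~1 assigns it to
all unassigned clauses, and assigns $\star$ to $e$ if it has not yet
done so. Then \eqref{eq-star} holds because $\theta(e)=\star$. Also
\eqref{eq-consistent} holds, because each literal used is either true
under $\zeta$ or an unnegated variable from $\vec x$ or $\vec y$.

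Otherwise, the steps assigned so far are among $c_1,\ldots,c_k$, and
$\Delta\setminus\{\star\}$ consists of at most $n$ literals. The two
cases of \S\ref{sec-static} recur.
\begin{itemize}
\item If $\Delta$ is disjoint from some pair $\{x_i,\neg x_i\}$,
  Player~1 assigns $x_i$ to $e$ and $\neg x_i$ to all unassigned
  clauses. Each clause assigned earlier holds one of its own literals,
  true under $\zeta$, so the plan is valid.
\item If $\Delta=F_\alpha\cup\{\star\}$, take a model of $\varphi$
  extending both $\zeta$ and $\alpha$. The valid plan built from this
  model in Case~2 avoids $\Delta$. It agrees with the moves already
  made, since each $c_j$ has only one true literal. Player~1 follows
  this plan.
\end{itemize}

\paragraph{From a winning strategy to a true formula.}
Fix a winning strategy. Let $\ell_1,\ldots,\ell_k$ be the literals that
it assigns to $c_1,\ldots,c_k$ when there is no strike in the first $k$
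rounds. If $\ell_j\notin c_j$ for some $j$, then Player~2 could strike
with $\{\neg\ell_j,\star\}$ in round $k+1$, and by \eqref{eq-star} no
remaining user could perform $e$. So $\ell_j\in c_j$ for all $j$. Let
$\zeta$ be the assignment to $\vec z$ that makes every $\ell_j$ true.

Given any $\alpha$, let Player~2 strike with $F_\alpha\cup\{\star\}$ in
round $k+1$. The strategy completes a valid plan $\theta$. No $\ell_j$
belongs to $F_\alpha\cup\{\star\}$, so the whole of $\theta$ avoids
that set. By Case~2, $\alpha$ extends to a model of $\varphi$ in which
every literal $\theta(c)$ is true. In particular every $\ell_j$ is
true, so the model extends $\zeta$. Thus $\zeta$ witnesses $\Psi$, and
Theorem~\ref{thm-oneshot} is proved. \qed

\section{Static Resiliency under Separation of Duty}
\label{sec-sod}

Both Fong's reduction and ours use relations between users that are
tailored to the input. A further reduction replaces them by inequality.

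\begin{theorem} \label{thm-sod}
  \SRCP remains \PiTwo-complete when all constraints are
  separation-of-duty constraints, with the authorization relation and
  the budget given in the input.
\end{theorem}

\begin{proof}
  Only hardness needs proof. Let $(W,t)$ be an instance built in
  \S\ref{sec-static}, with $W=(S,\preceq,U,A,C)$. Then $t\leq|U|$, and
  each constraint is a type-1 constraint on two distinct steps. We
  build a policy $W^{\neq}$ with unordered steps and the same budget.
  Its set of users is the disjoint union of $U$, the set of pairs $A$,
  and a set $Z$ of $t+1$ new users. It has four kinds of steps.
  \begin{enumerate}
  \item Each $s\in S$ is a step. It may be performed by the pairs
    $(s,u)\in A$ and by all of $U$.
  \item Each $u\in U$ has a \Dfn{probe} $r_u$, which may be performed
    by $u$ and by all of $Z$.
  \item Call the following combinations of assignments \Dfn{bad}:
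    \begin{enumerate}
    \item[(i)] $s\mapsto(s,u)$ and $s'\mapsto(s',u')$, where both pairs
      are in $A$ and some $\mathsf{ent}(\rho,s,s')\in C$ has
      $(u,u')\notin\rho$;
    \item[(ii)] $s\mapsto(s,u)$ and $r_u\mapsto z$, where $(s,u)\in A$
      and $z\in Z$.
    \end{enumerate}
    Each bad combination $p\mapsto a$, $q\mapsto b$ has a \Dfn{guard}
    $g$. It may be performed by $a$, by $b$ and by all of $U$, and it
    is subject to $\mathsf{sod}(g,p)$ and $\mathsf{sod}(g,q)$.
  \item There are $|U|-t$ \Dfn{fillers}, which may be performed by all
    of $U$. Each has a separation-of-duty constraint with every other
    filler, every step in $S$ and every guard.
  \end{enumerate}
  The construction takes polynomial time.

  \emph{Suppose $(W^{\neq},t)\in\SRCP$.} It suffices to find a valid
  plan of $W$ avoiding a given $\Delta\subseteq U$ of size exactly $t$.
  Take a valid plan $\pi$ of $W^{\neq}$ avoiding $\Delta$. The fillers
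  occupy all of $U\setminus\Delta$, so no step in $S$ and no guard
  receives a user in $U$. Hence $\pi(s)=(s,\theta(s))\in A$ for some
  function $\theta:S\to U$. No bad combination occurs in $\pi$, for its
  guard would have no user left. By (i), $\theta$ is a valid plan of
  $W$. For $u\in\Delta$ we have $\pi(r_u)\in Z$, so by (ii) $\theta$
  avoids $\Delta$.

  \emph{Suppose $(W,t)\in\SRCP$.} Let $\Gamma$ be a set of at most $t$
  users of $W^{\neq}$. Choose $z\in Z\setminus\Gamma$, a set $\Delta$
  of size $t$ with $\Gamma\cap U\subseteq\Delta\subseteq U$, and a
  valid plan $\theta$ of $W$ avoiding $\Delta$. Put
  $\pi(s)=(s,\theta(s))$ for $s\in S$. Put $\pi(r_u)=z$ if
  $u\in\Delta$, and $\pi(r_u)=u$ otherwise. Map the fillers bijectively
  onto $U\setminus\Delta$.

  No bad combination occurs in $\pi$. To the guard of $p\mapsto a$,
  $q\mapsto b$, assign $a$ if $\pi(p)\neq a$. Otherwise
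  $\pi(q)\neq b$, and we assign $b$. The guard's user differs from both
  $\pi(p)$ and $\pi(q)$, because $a$ is not authorized for $q$, nor $b$
  for $p$. So $\pi$ is a valid plan of $W^{\neq}$ avoiding $\Delta$.

  This plan may still use members of $\Gamma\setminus U$, but only on
  steps in $S$ and on guards, for which all of $U$ is authorized. Since
  \[
    |\Gamma\setminus U|\leq t-|\Gamma\cap U|=|\Delta\setminus\Gamma|,
  \]
  we can replace these users by distinct members of
  $\Delta\setminus\Gamma$. The substitutes were unused by $\pi$, so all
  separation-of-duty constraints continue to hold. The resulting plan
  is valid and avoids $\Gamma$.
\end{proof}

\section{Related Work}
\label{sec-related}

Static resiliency and its upper bound are due to Wang and Li
\cite{WangLi}. Its \PiTwo-hardness, the one-shot game, and the
\SigmaThree-completeness of that game are due to Fong \cite{Fong}. Fong
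also encodes both problems in Answer Set Programming, a topic we do not
revisit. His encodings are written out for separation-of-duty
constraints, and Theorem~\ref{thm-sod} shows that, for static
resiliency, this case already has the full complexity. We are not aware
of an earlier proof of that theorem.

Two ingredients of \S\ref{sec-static} are known. Choosing one literal
per clause, with no two choices complementary, is Karp's reduction from
satisfiability to clique \cite{Karp}. Giving the adversary a budget of
$n$ against $n$ pairs, and letting it lose whenever a pair survives, is
the device of Goerigk, Lendl and Wulf \cite[Theorem~1]{GLW}. They name
a lemma of Pfetsch and Schmitt \cite{PS} as the inspiration for their
problem, and Gr\"une and Wulf \cite{GWRecoverable} describe the device
as cheat detection. It is the closest precedent for our proof. The
gadget in \cite{GLW} splits each universal variable in two, adds $n+1$
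auxiliary variables and $2n+1$ clauses, and modifies every original
clause. Moreover, their adversary may attack only a designated set of
variables, while in a workflow every user can be removed. Here the step
$e$ replaces the whole gadget. Because the plan in Case~1 uses nobody
but the surviving pair, it also handles attacks on all other users.

Theorem~\ref{thm-static} can also be deduced from the
\SigmaTwo-completeness of deleting at most $t$ vertices so as to
destroy all $k$-cliques of a graph. One takes the vertices as users,
and requires the users of $k$ steps to be pairwise adjacent. That
deduction leaves all the work to the graph-theoretic result, which is
due to Rutenburg \cite{Rutenburg}. Chaplick, Gutowski and Krawczyk
\cite[Appendix~A]{CGK} give a full proof of it by a gadget construction
from quantified formulas. Gr\"une and Wulf \cite{GWBlocking} obtain it
within a general framework, by first restricting the adversary and then
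protecting the other vertices by replication. The proof in
\S\ref{sec-static} starts from the quantified formula itself, and needs
neither an intermediate problem nor replication.

\section{Conclusion and Future Work}

The \PiTwo-hardness of static resiliency follows from the textbook
encoding of satisfiability, with literals as users and clauses as
steps, once one step is added. One more user and an ordering of the
steps give the \SigmaThree-hardness of one-shot resiliency. For the
static problem, a further reduction leaves only authorizations and
separation of duty.

We close with two questions.
\begin{enumerate}
\item Is one-shot resiliency \SigmaThree-hard with only
  separation-of-duty constraints? The substitution that ends the proof
  of Theorem~\ref{thm-sod} requires the absent users to be known in
  advance, so it does not settle this.
\item Which restrictions on the authorization relation make the problem
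  of Theorem~\ref{thm-sod} easier? If everyone is authorized for
  everything, it amounts to coloring a graph with $|U|-t$ colors, and
  so it belongs to \NP.
\end{enumerate}

\end{document}
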